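\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\DeclareMathOperator{\supN}{supN}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hierarchical Supervisory Control under Partial Observation:
A Short Proof for Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Komenda and Masopust proved that, for a nonblocking plant satisfying
  modified observation consistency, the supremal normal sublanguage of a
  high-level specification can be computed on the abstraction of the plant,
  provided that the result does not conflict with the plant. We give a
  simpler proof of this theorem. Its two inclusions follow, by one line of
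  calculation each, from a single identity: the abstraction commutes with
  the normal closure. The identity is strictly weaker than modified
  observation consistency. For plants with all states marked, it is
  necessary and sufficient for the two levels to agree on every
  prefix-closed specification.
\end{abstract}

\section{Introduction}
  A discrete-event system that is too large for direct supervisor synthesis
  may still have a manageable abstraction. Hierarchical supervisory control,
  which goes back to Zhong and Wonham~\cite{ZW90}, asks when a supervisor
  designed for the abstraction is as good as one designed for the system
  itself. Under complete observation, sufficient conditions are built from
  the observer property of Wong and Wonham~\cite{WW96} and from output or
  local control consistency~\cite{ZW90,SB11}.

  Under partial observation, synthesis commonly aims at the supremal normal
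  sublanguage of the specification~\cite{LW88}. Komenda and
  Masopust~\cite{KM10} showed that, for prefix-closed languages, it can be
  computed on an abstraction that keeps all observable events. Boutin et
  al.~\cite{Boutin11} introduced observation consistency to handle other
  abstractions, but this condition does not preserve suprema. Komenda and
  Masopust therefore strengthened it to {\em modified observation
  consistency\/} (MOC). Their main theorem~\cite[Theorem~13]{KM22} concerns
  a nonblocking plant satisfying MOC. It states that the low-level supremum
  is the composition of the plant with the high-level supremum, provided
  that the latter two are nonconflicting.

  Their proof has two separate ingredients. One inclusion rests on a lemma
  that abstractions of normal languages are normal. The other rests on a
  chain of nine inclusions and equalities, which distributes the observation
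  over a parallel composition, inserts the abstracted plant as a further
  factor, and regroups the factors. The conference version~\cite{KM20}
  obtains this second inclusion by citing~\cite{Boutin11}, and the modular
  analogue~\cite[Theorem~3]{KM23} is again proved by two separate arguments.
  More recently, Miao et al.~\cite{Miao26} gave equivalent forms of MOC and
  showed that MOC is undecidable for finite automata.

  We derive both inclusions from one identity, which says that the
  abstraction commutes with the normal closure. The identity is obtained
  from the definition of MOC by taking a union (Lemma~\ref{lemComm}).
  Evaluating it at the two languages to be compared proves the theorem
  (Theorem~\ref{thmMain}). We keep from~\cite{KM22} the plan of bounding
  each supremum from below by a normal language, and our first evaluation
  is~\cite[Lemma~12]{KM22} in operator form. The simplification is that the
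  same identity also gives the other inclusion, so that no calculation with
  parallel compositions remains. The proof relies on no earlier result.

  The identity also isolates the part of MOC that the theorem needs. With
  all states marked, it holds if and only if the two levels agree on all
  prefix-closed specifications (Theorem~\ref{thmExact}), and it may hold
  when MOC fails (Example~\ref{exWeaker}). These two facts are not used in
  the proof of Theorem~\ref{thmMain}.

\section{Preliminaries and Definitions}
  Our terminology follows~\cite{CL08,KM22}. We write $\Sigma^*$ for the set
  of strings over an alphabet $\Sigma$, $\eps$ for the empty string, and
  $\overline{X}$ for the set of prefixes of strings of a language $X$. If
  $X=\overline{X}$, then $X$ is {\em prefix-closed}.

  For $\Gamma\subseteq\Sigma$, the {\em projection\/}
  $R\colon\Sigma^*\to\Gamma^*$ erases the events outside $\Gamma$. The
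  prefixes of $R(s)$ are exactly the images of the prefixes of $s$, and hence
  \begin{equation}\label{eqPrefix}
    R(\overline{X})=\overline{R(X)}\,.
  \end{equation}

  A plant is a deterministic finite automaton (DFA) $G$ over $\Sigma$. It
  generates a prefix-closed language $L(G)$ and marks a language
  $L_m(G)\subseteq L(G)$. It is {\em nonblocking\/} if
  $\overline{L_m(G)}=L(G)$.

  Let $L\subseteq\Sigma^*$ be prefix-closed, and let
  $P\colon\Sigma^*\to\Sigma_o^*$ be the projection to the observable events.
  The {\em normal closure\/} of $X\subseteq L$ is the language
  \[
    [X]=P^{-1}P(\overline{X})\cap L\,,
  \]
  and $X$ is {\em normal\/} with respect to $L$ and $P$ if
  $[X]=\overline{X}$~\cite{LW88}. The inclusion $\overline{X}\subseteq[X]$
  always holds. The normal closure and the prefix closure are monotone and
  commute with arbitrary unions. Therefore, every $B\subseteq L$ has a
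  largest normal sublanguage, denoted by $\supN(B,L,P)$.

\section{Hierarchical Supervisory Control}
  The abstraction is the projection $Q\colon\Sigma^*\to\Sigma_{hi}^*$ to a
  high-level alphabet $\Sigma_{hi}\subseteq\Sigma$. The high level has the
  plant language $Q(L)$ and is observed through the projection
  $P_{hi}\colon\Sigma_{hi}^*\to(\Sigma_{hi}\cap\Sigma_o)^*$. Accordingly,
  the normal closure of $Y\subseteq Q(L)$ is
  \[
    [Y]_{hi}=P_{hi}^{-1}P_{hi}(\overline{Y})\cap Q(L)\,.
  \]

  The parallel composition of $Y\subseteq\Sigma_{hi}^*$ and
  $X\subseteq\Sigma^*$ is
  \[
    Y\parallel X=\{s\in X\mid Q(s)\in Y\}\,,
  \]
  and the two languages are {\em nonconflicting\/} if
  $\overline{Y\parallel X}=\overline{Y}\parallel\overline{X}$.

  \begin{prob}
    Given a plant $G$ with $L=L(G)$ and $L_m=L_m(G)$, and a specification
    $K\subseteq Q(L_m)$, find conditions under which
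    \begin{equation}\label{eqGoal}
      \supN(K\parallel L_m,L,P)=\supN(K,Q(L),P_{hi})\parallel L_m
    \end{equation}
    holds. \hfill$\diamond$
  \end{prob}

  Intuitively, \eqref{eqGoal} says that synthesizing a normal supervisor on
  the high level and running it with the plant has the same outcome as
  synthesizing it on the low level.

\section{Modified Observation Consistency}
  We recall the condition of Komenda and Masopust and turn it into an
  identity between languages.

  \begin{defn}[\cite{KM22}]
    A prefix-closed language $L\subseteq\Sigma^*$ is {\em modified
    observation consistent\/} (MOC) with respect to $Q$, $P$, and $P_{hi}$
    if, whenever $s\in L$ and $t'\in Q(L)$ satisfy
    $P_{hi}(t')=P_{hi}(Q(s))$, some $s'\in L$ satisfies $P(s')=P(s)$ and
    $Q(s')=t'$. \hfill$\diamond$
  \end{defn}

  \begin{lem}\label{lemComm}
    If $L$ is MOC with respect to $Q$, $P$, and $P_{hi}$, then
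    \begin{equation}\label{eqComm}
      Q([X])=[Q(X)]_{hi}\quad\text{for every } X\subseteq L\,.
    \end{equation}
  \end{lem}
  \begin{IEEEproof}
    For every $s\in L$,
    \begin{equation}\label{eqClass}
      Q\bigl(P^{-1}P(s)\cap L\bigr)=P_{hi}^{-1}P_{hi}(Q(s))\cap Q(L)\,.
    \end{equation}
    Indeed, $\supseteq$ is the definition of MOC, and $\subseteq$ holds
    because strings that agree on $\Sigma_o$ agree on
    $\Sigma_{hi}\cap\Sigma_o$. Now take the union over $s\in\overline{X}$
    and use~\eqref{eqPrefix}.
  \end{IEEEproof}

  In words, \eqref{eqClass} says that $Q$ maps each class of
  indistinguishable low-level strings onto a class of indistinguishable
  high-level strings. This is the bounded morphism condition familiar from
  modal logic~\cite{BRV01}. A related description of MOC, in terms of the
  sets $P(Q^{-1}(t)\cap L)$, appears in~\cite[Proposition~1]{Miao26}.

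\section{Supremality of Normal Sublanguages}
  We now prove the theorem. Its MOC case is~\cite[Theorem~13]{KM22}.

  \begin{thm}\label{thmMain}
    Let $G$ be a nonblocking DFA with $L=L(G)$ and $L_m=L_m(G)$. Assume that
    $L$ is MOC with respect to $Q$, $P$, and $P_{hi}$ or, more generally,
    that $L$ satisfies~\eqref{eqComm}. Then
    \[
      \supN(K\parallel L_m,L,P)=\supN(K,Q(L),P_{hi})\parallel L_m
    \]
    for every $K\subseteq Q(L_m)$ such that $\supN(K,Q(L),P_{hi})$ and $L_m$
    are nonconflicting.
  \end{thm}
  \begin{IEEEproof}
    Let $H=\supN(K,Q(L),P_{hi})$. Denote the left-hand side by $N$ and the
    right-hand side by $M=H\parallel L_m$. Since $N$ and $H$ are normal and
    $Q(M)\subseteq H$, identity~\eqref{eqComm} gives
    \begin{gather*}
      [Q(N)]_{hi} = Q([N]) = Q(\overline{N}) = \overline{Q(N)}\,,\\
      Q([M]) = [Q(M)]_{hi} \subseteq [H]_{hi} = \overline{H}\,.
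    \end{gather*}
    By the first line, $Q(N)$ is a normal sublanguage of $K$. Hence
    $Q(N)\subseteq H$, that is, $N\subseteq M$. By the second line,
    nonblockingness, and nonconflictingness,
    $[M]\subseteq\overline{H}\parallel L=\overline{M}$. Hence $M$ is a
    normal sublanguage of $K\parallel L_m$, and $M\subseteq N$.
  \end{IEEEproof}

  \begin{remark}
    The proof does not use regularity of any of the languages. The inclusion
    $N\subseteq M$ needs neither nonblockingness nor nonconflictingness.
  \end{remark}

\section{Necessity of the Identity}
  In this section, all states of the plant are marked. We show
  that~\eqref{eqComm} is then necessary, and so it cannot be replaced in
  Theorem~\ref{thmMain} by any weaker condition on $L$ and the projections.
  Combined with Lemma~\ref{lemComm}, the next theorem also
  gives~\cite[Corollary~14]{KM22}.

  \begin{thm}\label{thmExact}
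    A prefix-closed language $L$ satisfies~\eqref{eqComm} if and only if
    \[
      \supN(K\parallel L,L,P)=\supN(K,Q(L),P_{hi})\parallel L
    \]
    for every prefix-closed $K\subseteq Q(L)$.
  \end{thm}
  \begin{IEEEproof}
    For $x\in L$, the language $[x]=[\{x\}]$ consists of the strings
    $s\in L$ for which $P(s)$ is a prefix of $P(x)$. It contains $x$, is
    prefix-closed, and is normal because membership of $s\in L$ depends only
    on $P(s)$. For prefix-closed $B\subseteq L$, it follows that
    \begin{equation}\label{eqPoint}
      \supN(B,L,P)=\{x\in L\mid [x]\subseteq B\}\,.
    \end{equation}
    Indeed, if $[x]\subseteq B$, then $[x]$ is a normal sublanguage of $B$
    containing $x$. If $x$ belongs to a normal $X\subseteq B$, then
    $[x]\subseteq[X]=\overline{X}\subseteq B$.

    For prefix-closed $K\subseteq Q(L)$, the language $K\parallel L$ is
    prefix-closed as well. Applying~\eqref{eqPoint} on each level, we obtain
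    \begin{align*}
      \supN(K\parallel L,L,P) &= \{x\in L\mid Q([x])\subseteq K\},\\
      \supN(K,Q(L),P_{hi})\parallel L &= \{x\in L\mid [Q(x)]_{hi}\subseteq K\}.
    \end{align*}
    Under~\eqref{eqComm}, these sets are equal. Conversely, assume that they
    are equal for all such $K$, and let $x\in L$. Both $Q([x])$ and
    $[Q(x)]_{hi}$ are prefix-closed sublanguages of $Q(L)$. Choosing either
    of them as $K$ shows that it contains the other. Thus
    $Q([x])=[Q(x)]_{hi}$, and the union over $x\in X$ gives~\eqref{eqComm}.
  \end{IEEEproof}

  Equation~\eqref{eqPoint} is a pointwise form of the formula of Brandt et
  al.~\cite{Brandt90}. The idea behind Theorem~\ref{thmExact} is the
  classical topological fact that inverse images under a map commute with
  interiors if and only if the map is continuous and open. Here the open
  sets are the prefix-closed normal languages.

  The following example shows that~\eqref{eqComm} is strictly weaker than
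  MOC.

  \begin{exmp}\label{exWeaker}
    Let $\Sigma=\{a,b,c\}$, $\Sigma_o=\{a,c\}$, $\Sigma_{hi}=\{b,c\}$, and
    $L=c^*\{\eps,a,b\}$. If $x\in L$ contains $k$ occurrences of $c$, then
    \[
      Q([x])=\{c^j,\,c^jb\mid 0\le j\le k\}=[Q(x)]_{hi}\,.
    \]
    Taking unions, we see that $L$ satisfies~\eqref{eqComm}. However, $L$ is
    not MOC. For $s=a$ and $t'=b$, we have $P_{hi}(t')=\eps=P_{hi}(Q(s))$,
    while the only $s'\in L$ with $Q(s')=b$ is $s'=b$, and $P(b)\neq P(a)$.
    \hfill$\diamond$
  \end{exmp}

\section{Conclusion}
  We proved the theorem of Komenda and Masopust, under its original
  assumptions, by two evaluations of the identity $Q([X])=[Q(X)]_{hi}$. MOC
  enters the proof only as a sufficient condition for this identity. For
  plants with all states marked, the identity characterizes the abstractions
  that preserve the supremal normal sublanguages of all prefix-closed
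  specifications.

\end{document}
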